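# A SHORT PROOF OF CONVERGENCE FOR GENERALIZED SPLINES WITH A FIXED SMOOTHING PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egerstedt and Martin showed that a control theoretic smoothing spline with a fixed smoothing parameter, fitted to equidistributed samples of a continuous curve in Gaussian white noise, converges in probability to the solution of a continuous tracking problem. We give a short, self-contained proof based on one comparison of costs and the bounded convergence theorem. As in their work, the linear system starts at rest and satisfies $cb=0$. The proof gives mean square convergence of the maximal error whenever the sample times are deterministic with a limiting distribution, and the errors are centred and uncorrelated with bounded variances.

**Mathematics Subject Classification.** 41A15, 49N10, 62G08.

**Keywords and phrases.** Smoothing splines, optimal control, linear systems, consistency.

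## 1. Introduction

Suppose that a continuous function $f:[0,T]\to\mathbb R$ is measured at deterministic times $t_1,\dots,t_N\in[0,T]$, and that the values recorded are $f(t_i)+\epsilon_i$. A generalized smoothing spline is the output of a linear system whose input balances control energy against distance from these values. The main theorem of Egerstedt and Martin [4, Th. 4.1] says that, for equidistributed times and Gaussian white noise, this random curve has a deterministic limit. The purpose of this note is to prove that theorem directly.

The proof in [4] reduces the problem to a linear system with an $N\times N$ Grammian and splits the spline into a signal part and a noise part. The noise part is estimated through the inverse of the regularized Grammian, and the convergence of the signal part is quoted from Sun, Egerstedt and Martin [8].

A shorter route can be assembled from the literature on kernel methods. There one bounds the distance between two regularized minimizers by the distance between two Hilbert space valued averages of residuals. This stability inequality goes back to Zhang [9], Steinwart [7] and De Vito *et al.* [2]. See Christmann and Steinwart [1, Th. 10] for a general statement, and Smale and Zhou [6] for least squares. For smooth Lipschitz losses, Hable and Christmann [5, Sect. 3] combine it with a theorem on the convergence of Bochner integrals under weak convergence of measures. Dommel and Pichler [3, Sect. 5] study the residual average for least squares with independent random sample points.

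The idea of comparing with a residual average is taken from these papers. The simplification here comes from treating that average as a *control*, one instant at a time. Its value at a given instant is an average of real random variables, and the norm of a control is an ordinary integral over instants. A scalar mean and a scalar variance therefore settle the signal and the noise together.

The curves are generated by the single-input, single-output system

$$
\dot x=Ax+bu,\qquad x(0)=0,\qquad y=cx, \tag{1.1}
$$

with state in $\mathbb R^n$ and constant coefficients. As in [4] we assume that $cb=0$. Controllability and observability will not be needed. We write $y_u$ for the output produced by $u\in L_2[0,T]$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,T]$.

The times and the errors may depend on $N$. We assume that there is a Borel probability measure $\mu$ on $[0,T]$ such that

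$$
\lim_{N\to\infty}\frac1N\sum_{i=1}^N\varphi(t_i)=\int\varphi\,\mathrm d\mu\qquad\text{for every continuous }\varphi:[0,T]\to\mathbb R, \tag{1.2}
$$

and a constant $\sigma$ such that

$$
\mathbb E\,\epsilon_i=0,\qquad \mathbb E\,\epsilon_i^2\le\sigma^2,\qquad \mathbb E\,\epsilon_i\epsilon_j=0\quad(i\ne j). \tag{1.3}
$$

Fix $\lambda>0$. Only two cost functions are required.

**Definition 1.1.** The sampled cost is

$$
J_N^\epsilon(u)=\frac1N\sum_{i=1}^N\big(y_u(t_i)-f(t_i)-\epsilon_i\big)^2+\lambda\|u\|^2 .
$$

Its minimizer is denoted by $u_N$, and the corresponding output, the spline, by $y_N^\epsilon$.

**Definition 1.2.** The limiting cost is

$$
J(u)=\int (y_u-f)^2\,\mathrm d\mu+\lambda\|u\|^2 .
$$

Its minimizer is denoted by $u^*$, and the corresponding output by $h$.

In [4] the errors are independent $N(0,\sigma^2)$ variables, and $\mathrm d\mu=\mathrm dt$ in both (1.2) and $J$. Taking $\varphi\equiv1$ shows that this hypothesis forces $T=1$, so the setting of [4] is a special case of ours. On an interval of any other length, equidistributed times correspond to $\mathrm d\mu=\mathrm dt/T$.

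In Section 2 we write $u^*$ as an integral. In Section 3 we replace that integral by a noisy sum and show that the sum converges to it. In Section 4 we see that $u_N$ is at most twice as far from $u^*$ as the sum is, which proves the theorem. Section 5 gives explicit rates in some examples.

## 2. Basic results

This section fixes notation and derives the standard optimality condition for $J$. For $s,t\in[0,T]$ put

$$
g_s(t)=c\,e^{A\max\{s-t,\,0\}}\,b,\qquad M=\max_{s,t\in[0,T]}|g_s(t)| .
$$

The function $g_s(t)$ is continuous in $(s,t)$, and it vanishes for $t\ge s$ because $cb=0$. By variation of constants and the Cauchy–Schwarz inequality, each output $y_u$ is continuous and satisfies

$$
y_u(s)=\langle g_s,u\rangle,\qquad |y_u(s)|\le M\sqrt T\,\|u\|. \tag{2.1}
$$

Both minimizers exist and are unique by orthogonal projection. Indeed, $J(u)$ is the squared distance from $(f,0)$ to $(y_u,\sqrt\lambda\,u)$ in $L_2(\mu)\times L_2[0,T]$, and by (2.1) the pairs $(y_u,\sqrt\lambda\,u)$ form a closed subspace. The same holds for $J_N^\epsilon$, with $L_2(\mu)$ replaced by $\mathbb R^N$ with the normalized Euclidean norm. Since projections are continuous, $u_N$ is a continuous function of the errors, and hence is measurable.

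Let $r=f-h$. This residual is continuous and deterministic.

**Lemma 2.1.** *The limiting optimal control is given by*

$$
u^*(t)=\frac1\lambda\int r(s)\,g_s(t)\,\mathrm d\mu(s). \tag{2.2}
$$

*Proof.* For every $w\in L_2[0,T]$, the quadratic polynomial $\theta\mapsto J(u^*+\theta w)$ has zero derivative at $\theta=0$. This says that $\lambda\langle u^*,w\rangle=\int r(s)\langle g_s,w\rangle\,\mathrm d\mu(s)$. By Fubini's theorem, (2.2) holds for almost every $t$, and we choose the representative of $u^*$ for which it holds everywhere. □

## 3. The data is averaged

Replacing the integral in (2.2) by an average over the noisy data gives the control

$$
v_N(t)=\frac1{\lambda N}\sum_{i=1}^N\big(r(t_i)+\epsilon_i\big)\,g_{t_i}(t). \tag{3.1}
$$

Its output is the analogue of the auxiliary estimator in [3, Def. 5.1].

**Lemma 3.1.** *Under (1.2) and (1.3), $\mathbb E\|v_N-u^*\|^2\to0$ as $N\to\infty$.*

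*Proof.* Fix $t$. By (1.3), the real random variable $v_N(t)$ has mean

$$
m_N(t)=\frac1{\lambda N}\sum_{i=1}^N r(t_i)\,g_{t_i}(t)
$$

and variance at most $\sigma^2M^2/(\lambda^2N)$. Adding the squared bias to the variance and integrating over $t$, we obtain

$$
\mathbb E\|v_N-u^*\|^2\le\int_0^T\big(m_N(t)-u^*(t)\big)^2\,\mathrm dt+\frac{\sigma^2M^2T}{\lambda^2N}. \tag{3.2}
$$

For each $t$ the function $s\mapsto r(s)g_s(t)$ is continuous, so (1.2) and (2.2) give $m_N(t)\to u^*(t)$. Moreover, $|m_N|$ and $|u^*|$ are at most $M\max|r|/\lambda$. The integral in (3.2) therefore tends to zero by bounded convergence. □

## 4. The main result

**Theorem 4.1.** *Consider the system (1.1) with $cb=0$. Let $f$ be continuous, let $\lambda>0$ be fixed, and let the deterministic sample times and the errors satisfy (1.2) and (1.3). Then*

$$
\lim_{N\to\infty}\mathbb E\Big[\max_{0\le t\le T}|y_N^\epsilon(t)-h(t)|^2\Big]=0 .
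$$

*In particular, $y_N^\epsilon(t)\to h(t)$ in probability for every $t\in[0,T]$.*

*Proof.* Put $w=u_N-u^*$, so that $y_w=y_N^\epsilon-h$. The misfit at $t_i$ is $y_w(t_i)-(r(t_i)+\epsilon_i)$ for the control $u_N$, and $-(r(t_i)+\epsilon_i)$ for the control $u^*$. We use the optimality of $u_N$, expand the squares, and apply (2.1) and (3.1):

$$
\begin{aligned}
0&\ge J_N^\epsilon(u_N)-J_N^\epsilon(u^*)\\
&=\frac1N\sum_{i=1}^N y_w(t_i)^2-\frac2N\sum_{i=1}^N\big(r(t_i)+\epsilon_i\big)\langle g_{t_i},w\rangle+2\lambda\langle u^*,w\rangle+\lambda\|w\|^2\\
&\ge\lambda\|w\|^2-2\lambda\langle v_N-u^*,w\rangle .
\end{aligned}
$$

The Cauchy–Schwarz inequality gives

$$
\|u_N-u^*\|\le2\|v_N-u^*\|, \tag{4.1}
$$

and hence, by (2.1),

$$
\max_{0\le t\le T}|y_N^\epsilon(t)-h(t)|^2\le4M^2T\,\|v_N-u^*\|^2. \tag{4.2}
$$

The expectation of the right hand side tends to zero by Lemma 3.1. Convergence in probability follows from Markov's inequality. □

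Up to its constant, (4.1) is the least squares case of the known stability inequality mentioned in the introduction. A comparison of costs also appears in [4, Lem. 3.2], where the competitor is the zero control and the data is pure noise.

The proof uses no formula or optimality equation for the spline, only the fact that $u_N$ costs no more than $u^*$. Compared with [4], it dispenses with the Grammian, the splitting of the spline, and the convergence theorem of [8]. Compared with the route through [1, 5], it dispenses with the general representer theorem, Bochner integrals, and their convergence theorem. In [3], the pointwise mean and variance of the auxiliary estimator are followed by a separate computation in the reproducing kernel norm and by estimates for an inverse matrix. Here the first of these steps is the integration in (3.2), and the second does not arise.

## 5. Examples

The estimates (3.2) and (4.2) did not use (1.2). Together they give, for every $N$, all deterministic sample times and all errors satisfying (1.3),

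$$
\mathbb E\Big[\max_{0\le t\le T}|y_N^\epsilon(t)-h(t)|^2\Big]\le\frac{4\sigma^2M^4T^2}{\lambda^2N}+4M^2T\,\|m_N-u^*\|^2. \tag{5.1}
$$

First let $f\equiv0$. Then $u^*$, $h$, $r$ and $m_N$ all vanish, and only the first term of (5.1) remains. Thus the spline filters out white noise uniformly on $[0,T]$, wherever the samples are taken.

Next let $T=1$, $t_i=i/N$ and $\mathrm d\mu=\mathrm dt$, and let $f$ be Lipschitz. Since $cb=0$, we have $\dot h=cAx$ along the optimal trajectory, so $h$ is Lipschitz as well. The functions $s\mapsto g_s(t)$ are bounded and Lipschitz uniformly in $t$. Hence the products $s\mapsto r(s)g_s(t)$ have a common Lipschitz constant $L$. Comparing the sum with the integral on each interval $[(i-1)/N,\,i/N]$ gives $|m_N(t)-u^*(t)|\le L/(2\lambda N)$, and (5.1) yields

$$
\mathbb E\Big[\max_{0\le t\le 1}|y_N^\epsilon(t)-h(t)|^2\Big]\le\frac{4\sigma^2M^4}{\lambda^2N}+\frac{M^2L^2}{\lambda^2N^2}. \tag{5.2}
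$$

The two systems simulated in [4] have $b=(0,1)^{\mathsf T}$, $c=(1,0)$ and

$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix}\qquad\text{or}\qquad A=\begin{pmatrix}0&1\\-2&-3\end{pmatrix}.
$$

The first produces cubic splines. Here $ce^{A\tau}b=\tau$, so $M=1$ and the leading term of (5.2) is $4\sigma^2/(\lambda^2N)$. The second produces exponential splines. Here $ce^{A\tau}b=e^{-\tau}-e^{-2\tau}$, so $M=1/4$ and the leading term is $\sigma^2/(64\lambda^2N)$.
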